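\documentclass{amsart}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[left=2.2cm, right=2.2cm, bottom=2.5cm, top=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[A double control problem for goodwill dynamics]{An elementary proof of existence and uniqueness in a double control problem for goodwill dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bogusz and G\'orajski modelled product goodwill by a Lotka--Sharpe--McKendrick equation with a distributed and a boundary control. We give a short proof of their theorem that the profit maximization problem has exactly one solution. The assumptions are theirs: concave power laws for revenue and advertising response, quadratic costs, bounded coefficients and a subcritical recommendation rate. A convolution identity replaces the regularity theory of boundary control, and the parallelogram law yields the optimal controls. We also bound these controls independently of the maximal advertising intensity. This shows that they are admissible when the intensity is unlimited, a point not covered by the original argument.
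\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the goodwill equation of Bogusz and G\'orajski \cite{BG},
\begin{align}\label{state}\left\{\begin{array}{ll}
\partial_tG(t,a)+\partial_aG(t,a)+\delta(a) G(t,a)=u^\rho(t,a) & (t,a)\in[0,T]\times[0,1],\smallskip\\
G(t,0)=\int_0^{1}\left(R(a)G(t,a)+u^\rho(t,a)\right)da+u^\rho_0(t)& t\in[0,T],\smallskip\\
G(0,a)=G_0(a) & a\in[0,1].\end{array}\right.
\end{align}
The unknown $G(t,a)$ is the goodwill among consumers with usage experience $a$. It depreciates at the rate $\delta$ and is passed on to new consumers at the recommendation rate $R$. The firm selects essentially bounded advertising efforts $0\le u_0,u\le I$, where $I\in(0,\infty]$, so as to maximize
\begin{align}\label{J}
J=\int_0^{1}\int_0^{T}e^{-rt}\Big(K G^{\gamma}(t,a)-\frac{\beta}{2}\big(u^2(t,a)+u_0^2(t)\big)-c_f(t)\Big)dt\,da,\qquad \rho,\gamma\in(0,1].
\end{align}
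The main result of \cite{BG}, Theorem 5.2 there, says that under the assumptions recalled in Section \ref{s:model} this problem has a unique solution for every a.e.\ positive $G_0\in L^2(0,1)$. We prove it with the same admissible sets and the same notion of solution, and we allow $G_0$ to vanish (Theorem \ref{t:main}).

The proof in \cite{BG} treats the boundary control by a regularity theorem of Da Prato and Iannelli \cite[Theorem 2.2]{DI}, from which it derives $L^2$ estimates for the state. It then uses a lemma on strictly concave compositions, a coercivity estimate and an abstract theorem of convex minimization. We need none of these. The boundary term can be computed by one convolution identity, and the result shows that the state is a positive, $L^1$-continuous affine function of $(u_0^\rho,u^\rho)$. For $I<\infty$ the theorem follows at once, because every maximizing sequence is a Cauchy sequence.

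The case $I=\infty$ requires one more step. The admissible controls are then all nonnegative bounded functions, and this set is not closed in $L^2$. Minimization in $L^2$, as carried out in \cite{BG}, therefore leaves open whether the controls obtained are admissible. This is not automatic, since the marginal revenue $K\gamma G^{\gamma-1}$ is singular at $G=0$ when $\gamma<1$. We settle it by comparing the optimal control with two explicit competitors (Lemma \ref{l:bound}).

Section \ref{s:lit} credits earlier work and Section \ref{s:model} fixes the model. The goodwill equation is solved in Section \ref{s:sol}, and the control problem in Section \ref{s:opt}.

\section{Literature review}\label{s:lit}
Goodwill as a stock built up by advertising goes back to Nerlove and Arrow \cite{NA}. Segmentation by usage experience, together with consumer recommendations, is due to Bogusz and G\'orajski, and the model was later extended to loyalty programs in \cite{GM}. The proof in \cite{BG} is the only earlier proof of the theorem that we have seen. Our numbering and comments refer to the arXiv version of that paper.

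The tools used below are classical. The reduction of an age-structured equation to a renewal equation is the method of Sharpe and Lotka; see Webb \cite{Webb} and Iannelli \cite{Ian}. The use of the parallelogram law is taken from the usual proof of the projection theorem in Hilbert space \cite[Theorem 4.10]{Rudin}. Auxiliary box constraints are also a known route to bounded optimal controls. Casas and Wachsmuth \cite{CW} use them, together with regularity of the adjoint state, for semilinear elliptic and parabolic equations. In Lemma \ref{l:bound} we argue along characteristics instead, and no adjoint system is needed.

\section{The optimal goodwill model}\label{s:model}
As in \cite{BG}, we assume throughout that $T,r,K,\beta>0$, that $\rho,\gamma\in(0,1]$, that $0\le R\in L^\infty(0,1)$, that $\delta\colon[0,1]\to[0,1]$ is measurable, and that
\begin{align}\label{sub}
\int_0^1R(a)D(a)\,da<1,\qquad\text{where } D(a)=e^{-\int_0^a\delta(s)ds}\in[e^{-1},1].
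\end{align}
Put $\mu=(1-\int_0^1RD\,da)^{-1}$. The fixed cost $c_f\in L^1(0,T)$ only shifts $J$ by a constant, so we omit it.

Let $\Omega=(0,T)\times(0,1)$. We regard a pair $v=(u_0,u)$ as a single function on the disjoint union $X$ of $(0,T)$ and $\Omega$, each with Lebesgue measure. The admissible set is then
$$U_I=\{v\in L^\infty(X): 0\le v\le I \text{ a.e.}\},\qquad I\in(0,\infty].$$

To define the state we need the renewal equation. Functions given on an interval are extended to $\R$ by zero. Let $k=RD$ and $\chi=\one_{(0,\infty)}$. The operator $B\mapsto\chi\cdot(k*B)$ is positive, and its norm on $L^1(\R)$ and on $L^2(\R)$ is at most $\int k=1-1/\mu<1$. Hence for $f\in L^1(\R)\cap L^2(\R)$ the Neumann series gives the unique solution $B=Nf$ in this space of
\begin{align}\label{renewal}
B=f+\chi\cdot(k*B).
\end{align}
The operator $N$ is linear and positive, and
\begin{align}\label{N}
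Nf=f\ \text{ on }(-\infty,0),\qquad \|Nf\|_{L^p(\R)}\le\mu\|f\|_{L^p(\R)}\quad(p=1,2).
\end{align}
Without advertising, $G/D$ is constant on each line $t-a=c$, and the initial and boundary conditions turn into \eqref{renewal}. This gives the classical Lotka--McKendrick semigroup on $L^2(0,1)$,
\begin{align}\label{S}
(S(t)\phi)(a)=D(a)B_\phi(t-a),\qquad B_\phi=N\check\phi,\qquad \check\phi(c)=\frac{\phi(-c)}{D(-c)}\quad(-1<c<0).
\end{align}
Formula \eqref{S} is \cite[(13)--(14)]{BG} with the two cases $a\le t$ and $a>t$ written together. The generator is
$$\A\phi=-\phi'-\delta\phi,\qquad \mathcal D(\A)=\Big\{\phi\in W^{1,2}(0,1):\phi(0)=\int_0^1R(a)\phi(a)\,da\Big\}.$$
We shall use only these explicit formulae for $S$ and $\A$, and no theorem on semigroups.

\begin{definition}[{\cite[Definitions 1 and 3]{BG}}]\label{d:sol}
For $h=(h_0,h_1)\in L^2(X)$ put $w_h(t)=h_0(t)+\int_0^1h_1(t,a)\,da$ and
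\begin{align}\label{L}
(Lh)(t)=\int_0^tS(t-s)h_1(s)\,ds-\mu\A\int_0^tw_h(s)S(t-s)D\,ds,\qquad t\in[0,T].
\end{align}
The generalised mild solution to \eqref{state} with data $G_0\in L^2(0,1)$ and $0\le v\in L^2(X)$ is
\begin{align}\label{G}
G_v(t)=S(t)G_0+(Lv^\rho)(t).
\end{align}
Let $J(v)$ be the value of \eqref{J} at $(G_v,v)$. The pair $(G_{v^*},v^*)$ is an optimal solution if $v^*$ maximizes $J$ over $U_I$.
\end{definition}

\section{The solution to the goodwill equation}\label{s:sol}
We first show that the last term of \eqref{L} makes sense, by computing it.

\begin{lemma}\label{l:boundary}
Let $w\in L^2(0,T)$, $t\in[0,T]$ and $z=\mu\int_0^tw(s)S(t-s)D\,ds$. Then $z\in\mathcal D(\A)$ and
$$-(\A z)(a)=D(a)\,(Nw)(t-a)\quad\text{for a.e. }a\in(0,1).$$
\end{lemma}
\begin{proof}
Put $b=Nw$ and $E=\chi\cdot(1-B_D)$. Since $B_D=1$ on $(-1,0)$, we have $E=1-B_D$ on $(-1,\infty)$. So \eqref{renewal} and $1-\int k=1/\mu$ give
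$$b-k*b=w,\qquad E-k*E=\chi/\mu .$$
All these functions are locally integrable and vanish on $(-\infty,0)$, so their convolutions commute and associate. For the primitives $V=\chi*b$ and $W=\chi*w$ we obtain $V-k*V=W$ and
$$\mu E*w=\mu E*(b-k*b)=\mu(E-k*E)*b=V.$$
By \eqref{S} it follows that
$$z(a)=\mu D(a)\int_0^tw(s)\big(1-E(t-a-s)\big)ds=D(a)\big(\mu W(t)-V(t-a)\big).$$
As $D$ is Lipschitz and $V'=b\in L^2(\R)$, this function lies in $W^{1,2}(0,1)$. It lies in $\mathcal D(\A)$ because
$$\int_0^1R(a)z(a)\,da=(\mu-1)W(t)-(k*V)(t)=\mu W(t)-V(t)=z(0).$$
Finally, $-\A z=D\,(z/D)'=D\,b(t-\cdot)$.
\end{proof}

Thus \eqref{G} defines exactly one state for each control. The next lemma contains all that we need to know about $L$.

\begin{lemma}\label{l:L}
If $0\le h\in L^2(X)$, then there is a function $\Lambda\ge0$ with $\|\Lambda\|_{L^1(\R)}\le4\mu\|h\|_{L^1(X)}$ such that
\begin{align}\label{two}
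e^{-1}\int_0^{t\wedge a}h_1(t-s,a-s)\,ds\le (Lh)(t,a)\le\Lambda(t-a)\quad\text{for a.e. }(t,a)\in\Omega .
\end{align}
In particular, the linear operator $L$ is positive, and $\|Lh\|_{L^1(\Omega)}\le4\mu\|h\|_{L^1(X)}$ for all $h\in L^2(X)$.
\end{lemma}
\begin{proof}
The Neumann series gives a jointly measurable version of $(s,c)\mapsto B_{h_1(s)}(c)$. By \eqref{S} and Lemma \ref{l:boundary},
$$(Lh)(t,a)=D(a)\Big(\int_0^tB_{h_1(s)}(t-a-s)\,ds+(Nw_h)(t-a)\Big),$$
where all terms are nonnegative. For the lower bound keep only the part $s>t-a$ of the integral. There the integrand is at least $h_1(s,a-t+s)$ by \eqref{N}, and $D(a)\ge e^{-1}$. For the upper bound take
$$\Lambda(c)=\int_0^TB_{h_1(s)}(c-s)\,ds+(Nw_h)(c).$$
By \eqref{N}, $\|\Lambda\|_{L^1(\R)}\le\mu e\|h_1\|_{L^1(\Omega)}+\mu\|h\|_{L^1(X)}\le4\mu\|h\|_{L^1(X)}$. The last assertion follows by integrating \eqref{two} and using $|Lh|\le L|h|$.
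\end{proof}

\section{The optimal solution}\label{s:opt}
\begin{theorem}\label{t:main}
Let the assumptions of Section \ref{s:model} hold, let $0\le G_0\in L^2(0,1)$ and let $I\in(0,\infty]$. Then the problem of maximizing \eqref{J} over $U_I$ subject to \eqref{state} has exactly one optimal solution $(G^*,u_0^*,u^*)$. Moreover,
\begin{align}\label{M}
u_0^*,\,u^*\le M:=\frac{4\mu e^{rT+1}}{\gamma}\Big(\frac{e^{rT}}{\rho}+\frac K\beta\Big)\quad\text{a.e.}
\end{align}
\end{theorem}

For $0\le v\in L^2(X)$ we have $0\le G_v\in L^1(\Omega)$ by \eqref{S} and Lemma \ref{l:L}, and we write
$$J(v)=P(v)-\frac\beta2\|v\|^2,\qquad P(v)=K\int_\Omega e^{-rt}G_v^\gamma,\qquad \|v\|^2=\int_Xe^{-rt}v^2 .$$
Note that $\|\cdot\|$ is an equivalent Hilbert norm on $L^2(X)$.

\subsection{Limited advertising intensity}
\begin{proof}[Proof of existence and uniqueness for $I<\infty$]
Let $0\le v,\tilde v\in L^2(X)$. The inequality $|x^\theta-y^\theta|\le|x-y|^\theta$ for $\theta\in(0,1]$, H\"older's inequality and Lemma \ref{l:L} give, with constants independent of $v$ and $\tilde v$,
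$$|P(v)-P(\tilde v)|\le C\|G_v-G_{\tilde v}\|_{L^1(\Omega)}^\gamma\le C'\|v^\rho-\tilde v^\rho\|_{L^1(X)}^\gamma\le C''\|v-\tilde v\|^{\rho\gamma}.$$
So $J$ is continuous and $m=\sup_{U_I}J$ is finite. The functional $P$ is concave, since $x^\rho$ is concave, $L$ is positive, and $x^\gamma$ is concave and increasing. The parallelogram law therefore yields
\begin{align}\label{mid}
\frac\beta8\|v-\tilde v\|^2\le J\Big(\frac{v+\tilde v}2\Big)-\frac{J(v)+J(\tilde v)}2 .
\end{align}
For $v,\tilde v\in U_I$ the right-hand side is at most $m-\frac12(J(v)+J(\tilde v))$. Hence a maximizing sequence is a Cauchy sequence. Its limit lies in the closed set $U_I$ and is a maximizer. By \eqref{mid} again, any two maximizers coincide.
\end{proof}

\subsection{Unlimited advertising intensity}
It remains to show that a constraint $I>M$ is never active. Note that $M>1$.

\begin{lemma}\label{l:bound}
Under the assumptions of Theorem \ref{t:main}, let $M<I<\infty$ and let $v=(u_0,u)$ maximize $J$ over $U_I$. Then $v\le M$ a.e.
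\end{lemma}
\begin{proof}
Fix nonnegative Borel versions of $v$ and $G=G_v$. We read $0^{\gamma-1}$ as $\infty$ if $\gamma<1$ and as $1$ if $\gamma=1$, and $0\cdot\infty$ as $0$. Put
$$\eta(t,a)=\int_0^{(T-t)\wedge(1-a)}G^{\gamma-1}(t+s,a+s)\,ds,\qquad C_1=\frac{\beta e^{rT+1}}{K\gamma\rho},\qquad C_2=C_1+\frac e\gamma ,$$
so that $4\mu KC_2=\beta Me^{-rT}$.

\emph{Step 1: $u\ge1$ a.e.\ on $\{\eta>C_1\}$.} Let $Z=\{u<1,\ \eta>C_1\}\subset\Omega$ and $y=L(0,\one_Z)\ge0$. Replace $u^\rho$ by $u^\rho+\varepsilon\one_Z$. For small $\varepsilon>0$ the new control is admissible, and its state is $G+\varepsilon y$. Optimality of $v$ and convexity of $x^{2/\rho}$ give
$$Ke^{-rT}\int_\Omega\big((G+\varepsilon y)^\gamma-G^\gamma\big)\le\frac\beta2\big((1+\varepsilon)^{2/\rho}-1\big)|Z|.$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. Fatou's lemma shows that $e\int_\Omega G^{\gamma-1}y\le C_1|Z|$. By the lower bound in \eqref{two} and Tonelli's theorem, the left-hand side is at least $\int_Z\eta$. Since $\eta>C_1$ on $Z$, we get $|Z|=0$.

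\emph{Step 2: the integral of $G^{\gamma-1}$ along almost every characteristic is at most $C_2$.} For $c\in(-1,T)$ parametrize the segment $\Omega\cap\{t-a=c\}$ by $s=t\wedge a\in(0,l_c)$. Then $l_c\le1$ and $dt\,da=ds\,dc$. Along the segment $\eta$ is nonincreasing, so there is $\sigma\in[0,l_c]$ with $\eta>C_1$ for $s<\sigma$ and $\eta\le C_1$ for $s>\sigma$. By monotone convergence, $\int_\sigma^{l_c}G^{\gamma-1}ds\le C_1$. For almost every $c$, Step 1 and the lower bound in \eqref{two} give $G\ge Lv^\rho\ge s/e$ for a.e.\ $s<\sigma$. Therefore
$$\int_0^{l_c}G^{\gamma-1}ds\le\int_0^1(s/e)^{\gamma-1}ds+C_1\le C_2 .$$

\emph{Step 3: truncation.} Let $\tilde v=v\wedge M$ and $h=v^\rho-\tilde v^\rho$. Then $0\le h\le v-\tilde v$ because $M>1$, and $0\le G_{\tilde v}=G-Lh\le G$. Since $x^\gamma\ge x$ on $[0,1]$, we have $G^\gamma-G_{\tilde v}^\gamma\le G^{\gamma-1}Lh$. The upper bound in \eqref{two} is constant on each characteristic, so Step 2 gives
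$$P(v)-P(\tilde v)\le K\int_\Omega G^{\gamma-1}Lh\le4\mu KC_2\|h\|_{L^1(X)}\le\beta M\int_Xe^{-rt}(v-\tilde v).$$
On the other hand, $v^2-\tilde v^2=2M(v-\tilde v)+(v-\tilde v)^2$. Hence $0\le J(v)-J(\tilde v)\le-\frac\beta2\|v-\tilde v\|^2$, and $v=\tilde v$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{t:main}]
Let $v^*$ be the maximizer over $U_M$. By Lemma \ref{l:bound}, for every finite $I>M$ the unique maximizer over $U_I$ lies in $U_M$, so it equals $v^*$. The set $U_\infty$ is the union of these sets $U_I$. Hence $v^*$ is also the unique maximizer over $U_\infty$. This proves \eqref{M} for $I>M$ as well, and for $I\le M$ that bound is trivial.
\end{proof}

\begin{remark}
The same control $v^*$ is the unique maximizer among all nonnegative $v\in L^2(X)$. Indeed, $J(v)=\lim_{n\to\infty}J(v\wedge n)\le J(v^*)$ by continuity, and \eqref{mid} gives uniqueness. So for $I=\infty$ it makes no difference whether the controls are required to be bounded or only square integrable.
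\end{remark}

\end{document}
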